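# Under Common Acceleration Limits, Bidirectional Time-to-Collision Feedback Keeps a Platoon Safe Whenever a Clairvoyant Planner Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider collision avoidance and connectivity maintenance for a platoon of second-order vehicles with saturated forces. Masses, drag and disturbances are unknown, but every follower can attain an acceleration $A$ and a deceleration $B$. The leader has bounded speed, and its acceleration stays inside $[-B,A]$ by a fixed margin. We construct a continuous, communication-free protocol that uses exact measurements of the vehicle's own speed and of the adjacent gaps and their rates. It keeps the platoon safe whenever this is possible for a central planner that knows the leader's entire future and selects all accelerations in $[-B,A]$. Its tuning for this task does not depend on the number of vehicles. From the same initial states, with a suitably long prediction horizon, it also enforces any steady-state accuracy at a sufficiently small prescribed rate. Finally, we show that ranking the constraints by time to collision is essentially forced, and that no predecessor-following controller matches the planner.

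## I. Introduction

Automated platoons gain road capacity by driving at short distances. The shorter the distances, the more their safety depends on engine and brake limits. These limits couple the whole platoon, since a vehicle that brakes for its predecessor uses up the gap to its follower.

Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos [1] applied prescribed performance control [2] to platoons with unknown dynamics. Their protocols keep every spacing error inside a shrinking envelope, which excludes collisions and connectivity breaks. The force is unconstrained, and they name input constraints as an open issue. Funnel designs for platoons [3] and undirected networks [4] likewise impose no force limit. The recent platoon controller [5] handles saturation by temporarily relaxing its performance bounds.

Another line of work starts from the limits. Safe sets for a pair of vehicles follow from a differential game [6]. Pairwise braking distances yield barrier certificates for teams [7], although the resulting constraints can conflict. Invariant sets for discrete-time platoons can be computed numerically [8]. To our knowledge, these results leave a basic question open: under force limits, how much safety is lost by using only local information?

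In this work we show that nothing is lost, provided that sensing is bidirectional and exact, the comparison is made at common acceleration limits, and the leader stays inside those limits by a margin. The protocol rests on one rule: *each vehicle acts against whichever of its own constraints would be violated first at the current velocities.* First, this rule succeeds whenever any choice of accelerations does, on a chain or on any connected undirected graph (Theorem 1). Second, it enforces envelopes of the type used in [1] under an explicit sufficient condition, which becomes exact as the convergence rate tends to zero (Theorem 2). Third, outside a transition band, a controller that matches the planner has to make the same decision (Theorem 3).

Unlike [1], we use measured gap rates. Noise, delay and actuator lag are not treated. Time to collision is a classical braking cue [9]. Theorem 1 is analogous to the optimality of earliest-deadline-first scheduling [10], and our use of an extremal pair of possibly distant agents is borrowed from gradient clock synchronization [11].

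## II. Problem Statement

The followers $i=1,\dots,N$ obey

$$\dot p_i=v_i,\qquad m_i\dot v_i=f_i(v_i)+u_i+w_i(t),\qquad -\underline U_i\le u_i\le \overline U_i. \tag{1}$$

The mass $m_i>0$, the continuous function $f_i$ and the bounded measurable disturbance $w_i$ are unknown. The leader, vehicle $0$, does not react to the followers. Let $\Delta_{0,i}$ be the desired distance of vehicle $i$ behind the leader, and put $x_i=p_i+\Delta_{0,i}$ and $x_0=p_0$.

Sensing is described by a connected undirected graph on $\{0,\dots,N\}$ with neighbor sets $\mathcal N_i$. Follower $i$ measures $v_i$, and $x_j-x_i$ and $v_j-v_i$ for $j\in\mathcal N_i$. An ordered pair $(i,j)$ of neighbors is called a *link* and carries a bound $M_{ij}>0$. The objective is

$$x_j(t)-x_i(t)<M_{ij}\,\rho(t)\quad\text{for all links and all } t\ge0, \tag{2}$$

where

$$\rho(t)=(1-\rho_\infty)e^{-lt}+\rho_\infty,\qquad l\ge0,\quad 0\le\rho_\infty<1.$$

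The bidirectional platoon of [1] is the path graph with

$$M_{i-1,i}=\Delta_{i-1,i}-\Delta_{\rm col},\qquad M_{i,i-1}=\Delta_{\rm con}-\Delta_{i-1,i},$$

where $\Delta_{i-1,i}$ is the desired gap. For $l=0$ we have $\rho\equiv1$, and (2) becomes the *safety* requirement $\Delta_{\rm col}<p_{i-1}-p_i<\Delta_{\rm con}$.

Let $D_{ba}$ be the length of a shortest path from $b$ to $a$ when link $(i,j)$ has length $M_{ij}$, and let $L=\max_{a,b}(D_{ab}+D_{ba})$. For the platoon, $L=N(\Delta_{\rm con}-\Delta_{\rm col})$.

**Assumption A1.** The initial speeds, and the leader's speed at all times, lie in $I=[v_{\min},v_{\max}]$, where $V=v_{\max}-v_{\min}>0$.

**Assumption A2.** There are $A,B>0$ and an open interval $J\supset I$ such that, for all $i\ge1$, $v\in J$ and $t\ge0$,

$$f_i(v)+\overline U_i+w_i(t)\ge m_iA,\qquad f_i(v)-\underline U_i+w_i(t)\le -m_iB.$$

We write $\Lambda=A+B$.

**Assumption A3.** The speed $v_0$ is Lipschitz, and $-B+\mu\le\dot v_0\le A-\mu$ almost everywhere, for some $0<\mu\le\min\{A,B\}$.

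A vehicle is *ideal* if its range of accelerations is exactly $[-B,A]$. Whatever the force limits, A2 admits ideal vehicles: take $m_i=(\overline U_i+\underline U_i)/\Lambda$, $f_i=0$ and $w_i=m_iA-\overline U_i$. No guarantee based on A2 can therefore exceed the following benchmark.

**Definition 1.** Fix the leader's trajectory. An initial state is *recoverable* if there exist measurable accelerations $\dot v_i(t)\in[-B,A]$, $i=1,\dots,N$, under which (2) holds with $\rho\equiv1$.

These accelerations may depend on the full state and on the leader's future.

## III. Main Results

### A. Necessary Conditions

For $\theta\ge0$, the extreme positions of an ideal follower are

$$\overline X_i(\theta)=x_i(0)+v_i(0)\theta+\tfrac A2\theta^2,\qquad \underline X_i(\theta)=x_i(0)+v_i(0)\theta-\tfrac B2\theta^2.$$

For the leader, set $\overline X_0(\theta)=\underline X_0(\theta)=x_0(\theta)$.

**Lemma 1.** Every recoverable state satisfies

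$$D_{ba}+\overline X_b(\theta)-\underline X_a(\theta)>0\quad\text{for all } b\ne a \text{ and } \theta\ge0. \tag{3}$$

*Proof:* Summing (2) along a shortest path gives $x_a(\theta)-x_b(\theta)<D_{ba}$. Moreover, $x_a\ge\underline X_a$ and $x_b\le\overline X_b$. ∎

For two followers, (3) says that their relative braking distance is smaller than the total slack between them. The condition involves all pairs, however far apart, so no vehicle can evaluate it. The following protocol nevertheless preserves it.

### B. Control Design

Select a gain $k>0$ and a horizon $H>0$.

*Step I.* For each link, define the slack, the closing rate and the time to violation:

$$\sigma_{ij}=M_{ij}-\frac{x_j-x_i}{\rho},\qquad r_{ij}=-\dot\sigma_{ij},\qquad T_{ij}=\begin{cases}\sigma_{ij}/r_{ij},& r_{ij}>0,\\ \infty,& r_{ij}\le0.\end{cases}$$

Link $(i,j)$ is relieved when $i$ accelerates or $j$ brakes. A follower at either end can compute these quantities from its measurements.

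*Step II.* Follower $i$ finds its earliest call for traction and its earliest call for braking:

$$\Theta_i^+=\min\Big\{H,\ \min_{j\in\mathcal N_i}T_{ij}\Big\},\qquad \Theta_i^-=\min\Big\{H,\ \min_{j\in\mathcal N_i}T_{ji}\Big\}.$$

*Step III.* Let $\omega_{ij}(\Theta)=\min\{1,\,k(\Theta-T_{ij})/r_{ij}\}$ if $T_{ij}<\Theta$, and $\omega_{ij}(\Theta)=0$ otherwise. Define

$$\beta_i^+=\max_{j\in\mathcal N_i}\omega_{ij}(\Theta_i^-),\qquad \beta_i^-=\max_{j\in\mathcal N_i}\omega_{ji}(\Theta_i^+).$$

*Step IV.* Choose any nominal command $u_i^0\in[-\underline U_i,\overline U_i]$ that is continuous in time and in the measurements, equals $-\underline U_i$ when $v_i\ge v_{\max}$, and equals $\overline U_i$ when $v_i\le v_{\min}$. Apply

$$u_i=\beta_i^+\overline U_i-\beta_i^-\underline U_i+(1-\beta_i^+-\beta_i^-)\,u_i^0. \tag{4}$$

The weight $\beta_i^+$ is positive only if $\Theta_i^+<\Theta_i^-$, and $\beta_i^-$ only under the reverse inequality. Hence (4) respects the force limits. The weights are locally Lipschitz wherever the slacks are positive. Indeed, $1/\Theta_i^\pm$ is a maximum of $1/H$ and of ratios $r/\sigma$, and $\omega_{ij}$ vanishes when $r_{ij}\le\sigma_{ij}/H$.

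**Remark 1 (Control Philosophy).** The nominal command passes unchanged if no violation is predicted within the horizon. Otherwise the vehicle acts against the earliest one, and it uses full force unless that violation is nearly tied with an opposing one or with the horizon.

### C. Stability Analysis

**Theorem 1.** Let A1–A3 hold, let $l=0$, and choose

$$k>2\Lambda,\qquad H>V/\mu.$$

For every leader trajectory and initial state, the following are equivalent.

(a) The state is recoverable.

(b) Condition (3) holds.

(c) For all $m_i,f_i,w_i$ satisfying A2 and all nominal commands, every maximal solution of (1), (4) starts with positive slacks, is defined for all $t\ge0$, satisfies (2), and keeps all speeds in $I$.

The conditions on $k$ and $H$ involve neither $N$, nor the graph, nor the bounds $M_{ij}$. For a shrinking envelope we reserve the acceleration

$$\kappa=l^2L+2l\sqrt{2\Lambda L}.$$

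**Theorem 2.** Let A1–A3 hold, with $\kappa<\mu$ and $I_l:=[v_{\min}-2lL,\ v_{\max}+2lL]\subset J$. Suppose that (3) holds after $A$, $B$ and $v_i(0)$ are replaced by

$$A-\kappa,\qquad B-\kappa,\qquad v_i(0)+l(1-\rho_\infty)\big(x_i(0)-x_0(0)\big).$$

Choose $k>2\Lambda$ and $H>\sqrt{2L/(\mu-\kappa)}$. If $l=0$, one may take $H>V/\mu$ instead. Then every maximal solution of (1), (4) is defined for all $t\ge0$, satisfies (2), and keeps all speeds in $I_l$.

*Proof of Theorem 2:* The proof has four phases. We introduce a running version of (3) and derive bounds that are valid while it holds. We then show that it cannot fail, because the followers at the ends of a critical pair apply full force. Finally, we extend the solution to all times.

*Phase I.* At $\theta=0$, the hypothesis gives $\sigma_{ij}(0)>0$. The closed loop is a Carathéodory system on the open set where all slacks are positive. Take any maximal solution in this set, defined on $[0,\tau_{\max})$.

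Put $A'=A-\kappa$, $B'=B-\kappa$, $\mu'=\mu-\kappa$ and

$$\zeta_i=(x_i-x_0)/\rho,\qquad z_i=x_0+\zeta_i,\qquad \nu_i=\dot z_i.$$

Then $\sigma_{ij}=M_{ij}-(z_j-z_i)$ and $r_{ij}=\nu_j-\nu_i$, while $\nu_i(0)$ is the modified speed in the statement. Differentiation gives

$$\dot\nu_i=\dot v_0+\frac{\dot v_i-\dot v_0-d_i}{\rho},\qquad d_i=\ddot\rho\,\zeta_i+2\dot\rho\,\dot\zeta_i. \tag{5}$$

For $b\neq a$, let $S_{ba}=D_{ba}-(z_a-z_b)$ and $R_{ba}=\nu_a-\nu_b$. Since $S_{ba}$ is a sum of slacks and $S_{ba}+S_{ab}\le L$, we have $0<S_{ba}<L$ and $|\zeta_i|\le L$.

For followers, define

$$\overline Z_i(t,\theta)=z_i+\nu_i\theta+\tfrac{A'}2\theta^2,\qquad \underline Z_i(t,\theta)=z_i+\nu_i\theta-\tfrac{B'}2\theta^2,$$

and set $\overline Z_0=\underline Z_0=x_0(t+\theta)$. With a small $\varepsilon>0$, used only in the analysis, let

$$h_{ba}(t,\theta)=D_{ba}+\overline Z_b(t,\theta)-\underline Z_a(t,\theta)+\varepsilon\big(\nu_b(t)-\nu_a(t)\big).$$

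Note that $h_{bb}\ge0$. For $b\ne a$, the definition and A3 yield

$$h_{ba}(t,0)=S_{ba}-\varepsilon R_{ba},\qquad \partial_\theta h_{ba}(t,0)=-R_{ba},\qquad \mu'\le\partial^2_\theta h_{ba}\le\Lambda\ \text{ a.e.} \tag{6}$$

Thus $h_{ba}$ grows quadratically in $\theta$, locally uniformly in $t$. Consequently,

$$\underline h(t)=\min_{b\ne a}\ \min_{\theta\ge0}h_{ba}(t,\theta)$$

is attained and continuous. By hypothesis, we can fix $\varepsilon>0$ so small that $\underline h(0)>0$ and that $H-\varepsilon$ still exceeds the lower bound imposed on $H$.

*Phase II.* Consider an interval $[0,t_1]$ on which $\underline h\ge0$. If $R_{ba}>0$, evaluating $h_{ba}$ at $\theta=R_{ba}/\Lambda$ and using (6) gives

$$R_{ba}^2\le2\Lambda\,h_{ba}(t,0)\le2\Lambda L. \tag{7}$$

In particular, $|\dot\zeta_i|\le\sqrt{2\Lambda L}$. Since $|\dot\rho|\le l$ and $|\ddot\rho|\le l^2$, we obtain $|d_i|\le\kappa$.

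To bound the speeds, put $y_i=v_0+\rho\dot\zeta_i=v_i-\dot\rho\zeta_i$. Then

$$|y_i-v_i|\le lL,\qquad |\dot y_i-\dot v_i|\le\kappa,\qquad y_j-y_i=\rho\,r_{ij}.$$

The function $Y=\max_i y_i$ satisfies $Y(0)\le v_{\max}+lL$. Suppose that $Y$ is slightly above this level. Any maximizing index $i$ is then a follower with $v_i>v_{\max}$, $v_i\in J$ and $r_{ij}\le0$ for all $j\in\mathcal N_i$. Hence $\beta_i^+=0$, $u_i=-\underline U_i$ and $\dot y_i\le-B+\kappa<0$. Since $Y$ is absolutely continuous, it cannot exceed that level. The lower bound is symmetric, so $v_i\in I_l$ and A2 applies throughout $[0,t_1]$.

Under full braking, the numerator in (5) is at most $-B'-\dot v_0<0$. Using $\rho\le1$, and arguing likewise for traction, we have almost everywhere

$$u_i=-\underline U_i\ \Rightarrow\ \dot\nu_i\le-B',\qquad u_i=\overline U_i\ \Rightarrow\ \dot\nu_i\ge A'. \tag{8}$$

*Phase III.* Suppose that $\underline h$ has a first zero $t^*\in(0,\tau_{\max})$, with $h_{ba}(t^*,\theta^*)=0$ and $b\ne a$. We omit the argument $t^*$.

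If $\theta^*=0$, then $R_{ba}=S_{ba}/\varepsilon>0$, and (6) makes $h_{ba}$ negative for small $\theta>0$, which is impossible. Hence $\theta^*>0$ and $\partial_\theta h_{ba}(\theta^*)=0$. By (6),

$$h_{ba}(\theta)\le\tfrac\Lambda2(\theta-\theta^*)^2,\qquad R_{ba}\ge\mu'\theta^*,\qquad L>h_{ba}(0)\ge\tfrac{\mu'}2\theta^{*2}. \tag{9}$$

Therefore $\theta^*\le\sqrt{2L/\mu'}$. If $l=0$, then $R_{ba}\le V$, so also $\theta^*\le V/\mu$. With either choice of $H$, we get $\theta^*+\varepsilon\le H$.

We claim that *if $a$ is a follower, it brakes fully at all times near $t^*$.* For each link, introduce the extrapolated slack

$$q_{ij}(\theta)=\sigma_{ij}-r_{ij}(\theta+\varepsilon).$$

Every vehicle $j$ satisfies $\underline Z_j\ge z_j+\nu_j\theta-\frac{B'}2\theta^2$. This is an equality for followers and follows from A3 for the leader. Since $h_{bj}\ge0$, for every $j\in\mathcal N_a$ we have

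$$0\le h_{bj}\le h_{ba}+(D_{bj}-D_{ba})-(z_j-z_a)-(\nu_j-\nu_a)(\theta+\varepsilon). \tag{10}$$

We use (10) twice. First, $D_{bj}-D_{ba}\le M_{aj}$ gives $q_{aj}\ge-h_{ba}$. Thus $q_{aj}(\theta^*)\ge0$, that is, $T_{aj}\ge\theta^*+\varepsilon$ for all $j\in\mathcal N_a$. Hence

$$\Theta_a^+\ge\theta^*+\varepsilon. \tag{11}$$

Second, let $c$ be the vertex preceding $a$ on a shortest path from $b$ to $a$, possibly $c=b$. Then $D_{bc}-D_{ba}=-M_{ca}$, and (9), (10) give

$$q_{ca}(\theta)\le h_{ba}(\theta)\le\tfrac\Lambda2(\theta-\theta^*)^2\quad\text{for all }\theta\ge0. \tag{12}$$

As $\sigma_{ca}>0$ and $q_{ca}(\theta^*)\le0$, the rate $r=r_{ca}$ is positive. Applying (7) to the pair $(c,a)$, then $D_{ca}\le M_{ca}$, and then (12), we find

$$r^2\le2\Lambda h_{ca}(0)\le2\Lambda q_{ca}(0)\le\Lambda^2\theta^{*2}.$$

We may therefore take $\theta=\theta^*-r/\Lambda\ge0$ in (12). This yields

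$$r\,(T_{ca}-\theta^*-\varepsilon)=q_{ca}(\theta^*)\le-\frac{r^2}{2\Lambda}.$$

Combining this with (11),

$$\frac{k\,(\Theta_a^+-T_{ca})}{r}\ge\frac k{2\Lambda}>1.$$

By continuity, $\beta_a^-=1$ near $t^*$, which proves the claim.

Reversing the direction of the road exchanges traction with braking, $M_{ij}$ with $M_{ji}$, and the roles of $a$ and $b$. Hence, if $b$ is a follower, it applies full traction near $t^*$.

Now let $\phi(t)=h_{ba}(t,\theta(t))$ with $\theta(t)=t^*+\theta^*-t$. Just before $t^*$, (8) gives, for followers,

$$\tfrac{d}{dt}(\underline Z_a+\varepsilon\nu_a)=\theta(\dot\nu_a+B')+\varepsilon\dot\nu_a\le-\varepsilon B',$$

$$\tfrac{d}{dt}(\overline Z_b+\varepsilon\nu_b)=\theta(\dot\nu_b-A')+\varepsilon\dot\nu_b\ge\varepsilon A'.$$

For the leader, either derivative equals $\varepsilon\dot v_0$, because $t+\theta(t)$ is constant. In every case A3 yields $\dot\phi\ge\varepsilon\mu'>0$ almost everywhere. Thus $\phi(t)<\phi(t^*)=0$ just before $t^*$, contradicting the choice of $t^*$. We conclude that $\underline h>0$ on $[0,\tau_{\max})$.

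*Phase IV.* For each link, $\sigma_{ij}+\varepsilon\dot\sigma_{ij}\ge h_{ij}(t,0)>0$, so

$$\sigma_{ij}(t)\ge\sigma_{ij}(0)e^{-t/\varepsilon}.$$

The speeds are bounded by Phase II. If $\tau_{\max}$ were finite, the solution would stay in a compact subset of its domain and could be continued. Hence $\tau_{\max}=\infty$, and positivity of the slacks is exactly (2). ∎

*Proof of Theorem 1:* Lemma 1 gives (a)⇒(b), and Theorem 2 with $l=0$ gives (b)⇒(c). Applied to ideal vehicles, (c) produces the accelerations required in (a). ∎

**Remark 2 (Accuracy).** From any recoverable state, every $\rho_\infty\in[0,1)$ can be enforced at a small enough rate. Indeed, the left side of (3) is at least $\gamma(1+\theta^2)$ for some $\gamma>0$, and the replacements in Theorem 2 lower it by at most $\kappa\theta^2+lL\theta$. The hypotheses of that theorem therefore hold for all small $l>0$, uniformly in $\rho_\infty$, with $H>2\sqrt{L/\mu}$. For a given $l>0$, we do not claim that they are necessary.

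It is known that a convergence rate independent of $N$ demands unbounded inputs [12]. Theorem 2 attains the best possible order in $N$.

**Corollary 1.** Consider the platoon with all $M_{ij}=M$ under A1–A3 with $J=\mathbb R$. Let all vehicles start at the leader's speed, with $|x_{i-1}(0)-x_i(0)|\le M/2$.

(i) With $k>2\Lambda$ and $H>2\sqrt{L/\mu}$, protocol (4) enforces (2) for every $l\le\mu/\big(8\sqrt{2\Lambda NM}\big)$.

(ii) If $\rho_\infty\le1/8$ and $l\ge3\sqrt{A/(NM)}$, no controller enforces (2) for all such platoons and initial states.

*Proof:* (i) Here $L=2NM$ and $\mu\le\Lambda/2$, so $\kappa\le(1/128+\sqrt2/4)\mu<\mu/2$. The modified left side of (3) is then at least $\frac12D_{ba}(1-l\theta)+\frac\mu4\theta^2$. This is positive because $l^2D_{ba}<2\mu$.

(ii) Take ideal vehicles, a leader at constant speed and $x_{i-1}(0)-x_i(0)=M/2$. At $t_1=(\ln8)/l$ we have $\rho\le1/4$, so vehicle $N$ must have gained more than $NM/4$ on the leader. This requires $At_1^2/2>NM/4$, and hence $l<3\sqrt{A/(NM)}$. ∎

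## IV. Comparative Studies

We now compare (4) analytically with other ways of controlling the platoon. Throughout, $l=0$ and the leader has constant speed.

### A. Other Bidirectional Rules

Describe a gap by the pair $(\sigma,r)$ formed by its collision slack and its closing rate. Let $W=\Delta_{\rm con}-\Delta_{\rm col}$ and $K=\{(\sigma,r):r^2<2\Lambda\sigma\}$. For two followers that approach each other, (3) says that the gaps between them sum to a point of $K$.

**Theorem 3.** Consider ideal vehicles. Let $P=(\sigma,r)$ and $P'=(\sigma',r')$ satisfy $\sigma,\sigma'\in(0,W)$, $r,r'>0$ and $P,P',P+P'\in K$. Suppose that, for some $\theta_0$,

$$\frac\sigma r+\frac r{2\Lambda}<\theta_0<\frac{\sigma'}{r'}-\frac{r'}{2\Lambda}. \tag{13}$$

Then there is an $N$ such that, for all $\delta,\tau>0$, some recoverable state has the following properties:

- its speeds span an interval of length $\Lambda\theta_0+r'$;
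- vehicle $N-1$ has front gap $P$ and rear gap $P'$;
- if $\dot v_{N-1}\ge-B+\delta$ on $[0,\tau]$, a collision occurs whatever the other followers do.

*Proof:* For $\eta\in(0,1]$, put

$$Q=\big(\tfrac\Lambda2\theta_0^2-\sigma+\eta,\ \ \Lambda\theta_0-r\big).$$

Clearly $Q+P\in K$. Expanding the squares shows that the left inequality in (13) gives $Q\in K$ and the right one gives $Q+P+P'\in K$. The left inequality and $P\in K$ also give $\Lambda\theta_0>r$.

Behind the leader, place $n'$ gaps equal to $(W/2,0)$, then $n$ gaps equal to $Q/n$, then $P$, then $P'$. Fix $n$ so that the slack of $Q/n$ is below $W$ for all $\eta\le1$. Fix $n'$ so that $n'BW>(\Lambda\theta_0+r')^2$.

No gap is opening, so (3) holds on the connectivity side. For pairs containing the leader it holds by the choice of $n'$. Apart from extra slack contributed by the first block, any other run of consecutive gaps with positive total rate sums to one of

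$$P',\qquad \alpha Q\ \ (0<\alpha\le1),\qquad \alpha Q+P,\quad \alpha Q+P+P'\ \ (0\le\alpha\le1).$$

These points lie in $K$, which is convex and is preserved by scaling with a factor in $(0,1]$. By Theorem 1, with $I$ containing the initial speeds, the state is recoverable.

The gaps between vehicles $n'$ and $N-1$ sum to $Q+P$. Under the stated acceleration, their total slack at time $\theta_0$ is at most

$$\eta-\delta\int_0^{\min\{\tau,\theta_0\}}(\theta_0-s)\,ds,$$

which is negative for small $\eta$. ∎

Consider, then, a law for the interior vehicles that is a continuous function of the two adjacent gaps and their rates, and that matches the planner for every $N$ over this range of speeds. It must brake fully wherever the hypotheses of Theorem 3 hold, even if both gaps are far larger than their own braking distances.

### B. Predecessor Following

Take $N=2$, ideal vehicles with $A=B$, all $M_{ij}=M$ and zero initial position errors. Let $v_1(0)=v_0$ and $v_2(0)=v_0\pm r$, where $2AM\le r^2<4AM$. Both states satisfy (3), so (4) keeps both safe.

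Under any predecessor-following controller, vehicle 1 moves identically in the two cases. At time $r/A$, the two positions of vehicle 2 differ by at least $r^2/A\ge2M$. One of the cases therefore violates (2).

### C. Unequal Limits

For unequal vehicles, Theorem 1 matches the planner at the weakest limits. No continuous memoryless local law can match a planner that also exploits the stronger vehicles.

To see this, take $N=2$, all $M_{ij}=M$, and acceleration ranges $[-2A,2A]$ and $[-A,A]$ for vehicles 1 and 2. Let both start with zero position error at speed $v$, behind a leader at speed $v\mp r$, where $r^2<4AM$. If each uses full force until it reaches the leader's speed, each gap changes monotonically by $r^2/(4A)<M$. The planner thus succeeds in both cases.

Vehicle 2 has the same initial measurements in both cases. In one of them, a continuous law keeps it a fixed amount away from the appropriate full force, for a time independent of $r$. Its displacement relative to the leader at time $r/A$ then exceeds $r^2/(2A)$ by a fixed amount. As $r^2\to4AM$, this displacement exceeds $2M$, and (2) fails.
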